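# Exact Worst-Case Rates for Deterministic Continuation of Nesterov's Smoothing over General Dual Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured penalties such as total variation are maxima of linear functions over a compact convex dual set. Continuation solvers, such as CONESTA of Hadj-Selem et al., minimize them through Nesterov's smoothing with a decreasing smoothing parameter. The rate is $O(1/\varepsilon)$ with or without continuation, so any worst-case gain lies in the constant. We determine this constant for deterministic methods on high-dimensional convex problems whose dual set is arbitrary, with a given radius. There are three contributions.

1. Without a smooth loss, we find the exact minimax error after any number $N$ of iterations. The result covers all adaptive choices of the smoothing parameter and every prescribed schedule for moving the center of the smoothing. With a fixed center, the leading constant $\sqrt8$ in the explicit bound of Hadj-Selem et al. can be lowered to $1$ and no further. Moving the center at every iteration gives $1/\sqrt2$, whereas moving it $o(N)$ times still gives $1$.
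2. With a general smooth convex loss and a fixed center, we find the optimal number of iterations up to an additive logarithm.
3. If the penalty may contain an offset, every method with a single smoothing parameter and center zero has a constant of at least $\sqrt2$. Continuation is therefore strictly faster.

The hard dual sets are simplices. Our algorithms apply to group norms, but for that subclass we only locate the best constant of continuation between $1/\sqrt2$ and $1$.

## I. Introduction

Predictive models for brain images have many more weights than subjects. They are often regularized with total variation (TV) or an overlapping group Lasso, so that the selected voxels form regions. The resulting objective is

$$f(\beta)=g(\beta)+h(\beta)+\gamma s(\beta),\qquad s(\beta)=\max_{\alpha\in K}\langle\alpha,A\beta-b\rangle. \tag{1}$$

Here $g$ is convex with an $L$-Lipschitz gradient, $h$ is closed, proper and convex with a known proximal operator, and the *dual set* $K$ is compact and convex. For TV and the group Lasso, $K$ is a product of Euclidean balls and the offset $b$ is zero. Nesterov [2] replaces $s$ by

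$$s_\mu(\beta)=\max_{\alpha\in K}\Big\{\langle\alpha,A\beta-b\rangle-\frac\mu2\|\alpha\|^2\Big\},$$

which is smooth and satisfies $s_\mu\le s\le s_\mu+\mu M$, where $M=\max_K\frac12\|\alpha\|^2$.

Let $R$ bound the distance from the starting point to a minimizer. Hadj-Selem et al. [1, Theorems 2 and 3] optimize $\mu$ for FISTA and obtain precision $\varepsilon$ after

$$\sqrt8\,\frac{\gamma\|A\|\sqrt M\,R}{\varepsilon}+R\sqrt{\frac{2L}{\varepsilon}} \tag{2}$$

iterations. Their solver CONESTA lowers $\mu$ according to a duality gap. Assuming a unique minimizer, they bound its iteration count by $C/\varepsilon$ with $C$ unspecified, and present this as an improvement on (2). The two bounds have the same order. This paper asks whether continuation really improves the worst case, and how far any rule for choosing $\mu$ can go.

Four lines of earlier work bear on the question.

(i) *Fixed smoothing.* The constant $\sqrt8$ is valid for every compact convex $K$ [2], [3]. Limits on the approximation quality of a single smoothing are studied in [16].

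(ii) *Variable smoothing.* Parameters of order $1/k$ are used in [4]–[7], and Tran-Dinh [5] obtains the constant $\sqrt6$. The restarts of [6], [7] also move the center of the quadratic term. Primal-dual methods [8] move it at every iteration.

(iii) *Lower bounds.* Ouyang and Xu [9] show that the orders in (2) are optimal. Nemirovsky [10] finds the exact value $\|A\|R/(2N+1)$ for the residual of a linear system. These bounds concern general first-order methods and do not separate fixed smoothing, continuation and primal-dual methods.

(iv) *Exactly optimal methods.* These are known for smooth problems [11], [12] and for smooth plus proximable problems [13], [14]. Optimized methods for inexactly smooth functions appear in [15]. In these settings the method queries one function, whereas continuation chooses within the family $(s_\mu)$.

Our first contribution is the exact minimax error of continuation when $g=0$, together with the exact gain from moving the center. The second is a sharp replacement for (2) when a smooth loss is present. The third is a separation between continuation and every method with a fixed parameter. To our knowledge, these are the first oracle lower bounds that separate the three kinds of method.

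**Table I.** The constant $c$ in $N\approx c\,\gamma\|A\|\sqrt M R/\varepsilon$ as $\varepsilon\to0$, for deterministic methods, $g=0$ and arbitrary $K,b$.

| Method | $c$ | Source |
|---|---|---|
| FISTA with optimized fixed $\mu$ | $\le\sqrt8$ | [1], [2] |
| Adaptive smoothing | $\le\sqrt6$ | [5] |
| Best method with a fixed $\mu$ | in $[\sqrt2,2]$ | Theorem 3 |
| Best continuation method | $1$ | Theorem 1 |
| Best method with $o(N)$ moves of the center | $1$ | Theorem 1 |
| Best method with a new center at each iteration | $1/\sqrt2$ | Theorem 1 |

Several tools are borrowed. Maxima of adaptively chosen orthogonal linear forms go back to [17], and their smoothed versions are used in [12], [18]. The reflection steps in our algorithms are of Peaceman–Rachford type [19]. The formula for $\theta_m$ below resembles the last-step rule of [11], and the recursion $w\mapsto w+1/w$ occurs in another context in [20].

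## II. Nesterov's smoothing as an oracle

Replacing $(A,b,K)$ by $(A/\|A\|,\,b/\|A\|,\,\gamma\|A\|K)$ only rescales $\mu$. We therefore take $\gamma=1$ and $\|A\|\le1$. To return to the original units, replace $M$ by $\gamma^2\|A\|^2M$. The starting point is $0$.

Let $\mathcal F(L,M,R)$ be the class of problems (1), in any finite dimensions, with $\frac12\|\alpha\|^2\le M$ on $K$ and with a minimizer $\beta^*$ of norm at most $R$. The minimizer need not be unique. Let $\mathcal F_0(M,R)$ be the subclass with $g=0$. Throughout, $M,R>0$.

A *call* specifies a point $x$, a parameter $\mu>0$ and a *center* $\bar\alpha$. It returns

$$\alpha=\operatorname{proj}_K\Big(\bar\alpha+\frac{Ax-b}{\mu}\Big),\quad A^\top\alpha,\quad \langle\alpha,Ax-b\rangle,\quad g(x),\quad\nabla g(x). \tag{3}$$

For $\bar\alpha=0$, this determines $s_\mu(x)$ and $\nabla s_\mu(x)=A^\top\alpha$.

A *method* is any deterministic procedure that knows $h,L,M,R$, learns about $g,A,b,K$ only through $N$ calls, and returns a point $\hat\beta$. Its error is $f(\hat\beta)-f(\beta^*)$. We impose no span condition and no limit on computation between calls.

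A *continuation method* always uses the center $0$ and may choose each $x$ and $\mu$ from all previous answers. CONESTA is of this kind, with each FISTA step and each gap evaluation counted as a call. More generally, a *stage* is a run of consecutive calls that share a center. The parameter $\mu$ may vary within a stage.

## III. Optimal continuation

### A. Exact convergence rate

Put $\ell_0=0$ and, for $m\ge1$,

$$\theta_m=\frac{1+\sqrt{1+8\ell_{m-1}^2}}2,\qquad \ell_m=\sqrt{\frac{(\theta_m+1)^3}{2\theta_m}},\qquad \chi_m=1+\frac1{\theta_m}.$$

Thus $\theta_1=1$, $\ell_1=2$, $\ell_2\approx3.52$ and $\ell_3\approx5.00$.

**Theorem 1 (Exact rate without a smooth loss).** *The following hold on $\mathcal F_0(M,R)$.*

*(i) Fix stage lengths $m_1,\dots,m_r\ge1$. The smallest worst-case error among methods with these stage lengths, and with adaptive points, parameters and centers, is exactly*

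$$\frac{\sqrt{2M}\,R}{\Lambda},\qquad \Lambda=1+\ell_{m_1}+\dots+\ell_{m_r}.$$

*Algorithm 1 attains it.*

*(ii) The smallest worst-case error of a continuation method with $N$ calls is exactly*

$$\frac{\sqrt{2M}\,R}{1+\ell_N}=\frac{\sqrt M\,R}{N+\frac18\ln N+O(1)}.$$

*(iii) A method with $N$ calls and at most $r\le N$ stages, whose lengths may also be adaptive, has worst-case error at least*

$$\frac{\sqrt{2M}\,R}{\sqrt{(N+1)\big(2N+1+2r+\frac r2\ln(N/r)\big)}}.$$

The proof is in Appendices A–C. When every stage has length one, $\Lambda=2N+1$, which is Nemirovsky's value [10]. By (iii), any scheme whose average stage length tends to infinity is asymptotically slower than this by at least $\sqrt2$. This includes augmented Lagrangian methods with long first-order inner loops.

The hard instance for (ii) has one dual coordinate that $A^\top$ ignores. This coordinate does not affect $s$, but the smoothing charges for it in proportion to $\mu$. The charge hides the later linear pieces of $s$ at all values of $\mu$ simultaneously.

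To define the algorithm, let

$$\nu=\frac{R^2}{2M},\qquad Q_{j,m}=\prod_{i=j+1}^m(1-\theta_i^{-2}).$$

If call $k$ is the $j$th call of a stage of length $m$, put $t_k=\sqrt{\nu\chi_jQ_{j,m}/2}$. Then $0<t_k\le\sqrt\nu$. With $N=\sum m_i$, also put $t_0=0$, $t_{N+1}=\sqrt\nu$ and

$$\sigma_k=\sqrt{\nu-t_k^2},\qquad \omega_k=t_k+t_{k+1},\qquad \delta_k=\sigma_{k+1}-\sigma_k,\qquad \eta_k=\frac{\omega_k^2+\delta_k^2}{2\omega_k}.$$

> **Algorithm 1.** Set $z_0'=e_0=0$ and $\bar\alpha=0$. For $k=0,\dots,N$, perform the following steps, skipping 1–4 when $k=0$.
>
> 1. If call $k$ begins a stage, set $B=0$ and $S=0$.
> 2. Set $B\leftarrow B+2t_k$, $\ \mu_k=2t_k^2/B$ and $x_k=(S+2t_kz_k)/B-\mu_kA^\top\bar\alpha$.
> 3. Get $\alpha_k$ from the call $(x_k,\mu_k,\bar\alpha)$. Set $z_k'=z_k-2t_kA^\top\alpha_k$ and $S\leftarrow S+t_k(z_k+z_k')$.
> 4. If call $k$ ends a stage of length $m$, set $\bar\alpha\leftarrow\bar\alpha+\chi_m(\alpha_k-\bar\alpha)$.
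> 5. Set $\tilde y_k=z_k'+\delta_ke_k/\omega_k$, $\ y_k=\operatorname{prox}_{\eta_kh}(\tilde y_k)$ and $p_k=(\tilde y_k-y_k)/\eta_k$.
> 6. Set $z_{k+1}=z_k'-\omega_kp_k$ and $e_{k+1}=e_k-\delta_kp_k$.
>
> Return $\hat\beta=\sum_k\omega_ky_k\big/\sum_k\omega_k$.

The vector $A^\top\bar\alpha$ is a combination of earlier answers and needs no extra call. With a single stage, all calls have center $0$.

### B. Optimal smoothing sequence with a smooth loss

For $L>0$, define

$$J(\mu)=\int_0^1\sqrt{\frac Lt+\frac1\mu}\,dt=\sqrt{L+\frac1\mu}+L\sqrt\mu\,\operatorname{arsinh}\frac1{\sqrt{L\mu}},$$

$$\mathcal E(T)=\min_{\mu>0}\Big\{\mu M+\frac{R^2J(\mu)^2}{4T^2}\Big\},\qquad \mathcal N(\varepsilon)=\min_{0<\mu<\varepsilon/M}\frac{R\,J(\mu)}{2\sqrt{\varepsilon-\mu M}}.$$

Then $\mathcal E(T)\le\varepsilon$ if and only if $T\ge\mathcal N(\varepsilon)$.

> **Algorithm 2** (parameter $\nu>0$). Set $z_1=e_1=Y_0=0$ and $C_0=0$. For $k=1,\dots,N$:
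>
> 1. Let $t_k>0$ solve $2t_k^2(L/B_k+1/\nu)=1$, where $B_k=C_{k-1}+t_k$. Set $C_k=B_k+t_k$ and $\mu_k=\nu/B_k$.
> 2. Set $x_k=(Y_{k-1}+t_kz_k)/B_k$ and $G_k=\nabla g(x_k)+\nabla s_{\mu_k}(x_k)$.
> 3. If $k>1$, set $e_k=e_{k-1}+t_{k-1}(G_k-G_{k-1})$.
> 4. Set $y_k=\operatorname{prox}_{t_kh}(z_k-e_k-t_kG_k)$, $\ z_{k+1}=2(y_k+e_k)-z_k$ and $Y_k=Y_{k-1}+2t_ky_k$.
>
> Return $\hat\beta=Y_N/C_N$.

The left side of the equation in Step 1 increases from $0$ to $\infty$ with $t_k$, so its solution is unique. As in FISTA, an iteration uses one gradient and one proximal step.

**Theorem 2 (Rate with a smooth loss).** *The following hold on $\mathcal F(L,M,R)$ for $L>0$.*

*(i) Let $\mu$ attain the minimum defining $\mathcal E(N)$. With $\nu=2N^2\mu/J(\mu)^2$, Algorithm 2 has error at most $\mathcal E(N)$.*

*(ii) Every continuation method with $N$ calls has worst-case error at least $\mathcal E\big(N+7+2\ln(N+1)\big)$.*

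*Consequently, the least number $N$ of calls with which a continuation method can guarantee error at most $\varepsilon$ satisfies*

$$\mathcal N(\varepsilon)-7-2\ln\big(\mathcal N(\varepsilon)+2\big)\le N\le\lceil\mathcal N(\varepsilon)\rceil.$$

Claim (i) is proved in Appendix D and claim (ii) in Appendix E. Since $\mu^{-1/2}\le J(\mu)\le\mu^{-1/2}+2\sqrt L$,

$$\frac{\sqrt M R}\varepsilon\le\mathcal N(\varepsilon)\le\frac{\sqrt M R}\varepsilon+R\sqrt{\frac{2L}\varepsilon}.$$

Thus $\sqrt8$ in (2) can be replaced by $1$, with no uniqueness assumption.

### C. Comparison with a fixed smoothing parameter

**Theorem 3 (Continuation is strictly faster).** *Let $E_N$ be the infimum of the worst-case errors on $\mathcal F_0(M,R)$ of methods whose $N$ calls all have center $0$ and the same parameter $\mu$. This parameter may depend on $N,M,R$. Then, as $N\to\infty$,*

$$\big(\sqrt2-o(1)\big)\frac{\sqrt M R}N\le E_N\le2\,\frac{\sqrt M R}N.$$

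The proof is in Appendix F. It uses a nonzero offset, and this is necessary. If $b=0$ and $g=0$, a method can imitate any parameter by rescaling its query, because $\nabla s_\mu(x)=\nabla s_1(x/\mu)$. Our offset lies in the range of $A$, so for a translation-invariant method such as FISTA it amounts to a nonzero starting point.

## IV. Scope of the worst-case instances

The instances for Theorems 1–3 have $2N+2$ primal variables, $A=[I;0]$, and $h$ equal to the indicator of the ball of radius $R$. Those for Theorems 1 and 2 have $b=0$. The bounds hold even if the method knows $A$. Adding a ridge term $\frac\lambda2\|\beta\|^2$ to $h$ reduces each lower bound by at most $\lambda R^2/2$. Hence uniqueness of the minimizer alone, as assumed in [1], permits no better constant.

The dual sets in these instances are not products of balls. For group norms, the classical chain argument gives a weaker bound. Take orthonormal vectors $v_0,\dots,v_{N+1}$, add $\langle v_0,\beta\rangle$ to the ball indicator, and use the one-dimensional TV penalty

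$$s(\beta)=\sum_{k=1}^{N+1}|\langle v_k-v_{k-1},\beta\rangle|,\qquad \|A\|\sqrt{2M}\le2\sqrt{N+1}.$$

Against a continuation method, choose $v_k$ orthogonal to the first $k$ queries, and $v_{N+1}$ orthogonal to all queries and the output. Answer $k$ then depends only on $v_0,\dots,v_k$. We have $f(\hat\beta)\ge0$, while the negative multiple of $\sum v_k$ of norm $R$ has value $-R/\sqrt{N+2}$. The error is therefore at least $\|A\|\sqrt{2M}R/(2N+3)$.

So the best constant of continuation for group norms lies in $[1/\sqrt2,1]$. We do not determine it.

## V. Conclusion

For deterministic methods and general dual sets, the results settle the leading constant of continuation.

1. The leading term of the explicit bound in [1] can be divided by $\sqrt8$, and no rule for adapting $\mu$ does better.
2. When offsets are allowed, continuation asymptotically beats the best fixed-parameter method by a factor between $\sqrt2$ and $2$.
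3. Without a smooth loss, moving the center at every call gains a further factor $\sqrt2$. Moving it in a vanishing fraction of the calls gains nothing at leading order.

These are worst-case statements that do not use strong convexity. Both algorithms need $R$ for their optimal tuning. They return averages of proximal points, which may be less sparse than a single proximal point.

## Appendix A. The sequence $\ell_m$

Write $\theta=\theta_m$. By definition, $\ell_{m-1}^2=\theta(\theta-1)/2$. Substitution gives

$$\ell_m^2=\chi_m^2(\ell_{m-1}^2+\theta_m),\qquad \ell_m=\sqrt{1-\theta_m^{-2}}\;\ell_{m-1}+\sqrt{2\chi_m}. \tag{4}$$

Iterating the second identity yields

$$\ell_m=\sum_{j=1}^m\sqrt{2\chi_jQ_{j,m}}. \tag{5}$$

Moreover,

$$\sqrt2(\ell_m-\ell_{m-1})=\theta\big[(1+1/\theta)^{3/2}-(1-1/\theta)^{1/2}\big].$$

This is at least $2$ and equals $2+\frac1{2\theta}+O(\theta^{-2})$. Since $\theta_m=\sqrt2\,\ell_{m-1}+O(1)$, summing first gives $\theta_m=2m+O(\ln m)$. Summing again gives $\sqrt2\,\ell_m=2m+\frac14\ln m+O(1)$, which is the expansion in Theorem 1(ii).

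## Appendix B. Upper bound in Theorem 1

Let $\hat\alpha\in K$ attain the maximum in $s(\hat\beta)$. The matrix $\Pi=I-AA^\top$ is positive semidefinite. Write $\langle d,d'\rangle_\Pi=\langle d,\Pi d'\rangle$, with seminorm $\|\cdot\|_\Pi$. Put $\bar z_k=(z_k+z_k')/2$ and $\xi_k=A\bar z_k-b$.

*The calls.* Consider a stage with center $\bar\alpha$, and number its calls $1,\dots,m$. For this stage only, set $\alpha_{m+1}=\hat\alpha$, $d_j=\alpha_j-\bar\alpha$ and $Q_j=Q_{j,m}$. Steps 2 and 3 give

$$2t_j^2\Big(\bar\alpha+\frac{Ax_j-b}{\mu_j}-\alpha_j\Big)=\sum_{l\le j}2t_l\xi_l-2t_j^2\,\Pi d_j.$$

This vector is normal to $K$ at $\alpha_j$. Since $2t_j^2=\nu\chi_jQ_j$ and $Q_{j-1}=\chi_j(2-\chi_j)Q_j$,

$$\begin{aligned}\Big\langle\sum_{l\le j}2t_l\xi_l,\ \alpha_{j+1}-\alpha_j\Big\rangle&\le\nu\chi_jQ_j\langle d_j,d_{j+1}-d_j\rangle_\Pi\\&=\frac\nu2\Big(Q_j\|d_{j+1}\|_\Pi^2-Q_{j-1}\|d_j\|_\Pi^2-Q_j\|d_{j+1}-\chi_jd_j\|_\Pi^2\Big).\end{aligned}$$

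Sum over $j$, using $Q_0=0$ and $Q_m=1$, and discard the last square for $j<m$. If $\bar\alpha^+$ is the center after Step 4, we obtain

$$\sum_{j=1}^m2t_j\langle\xi_j,\hat\alpha-\alpha_j\rangle\le\frac\nu2\Big(\|\hat\alpha-\bar\alpha\|_\Pi^2-\|\hat\alpha-\bar\alpha^+\|_\Pi^2\Big).$$

Summing over the stages gives

$$\sum_{k=1}^N2t_k\langle\xi_k,\hat\alpha-\alpha_k\rangle\le\frac\nu2\|\hat\alpha\|_\Pi^2. \tag{6}$$

*The proximal steps.* We have $p_k\in\partial h(y_k)$ and

$$\omega_ky_k=\omega_kz_k'+\delta_ke_k-\tfrac12(\omega_k^2+\delta_k^2)p_k.$$

Because $t_k^2+\sigma_k^2$ is constant, $\frac12(\omega_k^2+\delta_k^2)=t_{k+1}\omega_k+\sigma_{k+1}\delta_k$. Hence

$$\omega_ky_k=\frac{\omega_k}2(z_k'+z_{k+1})+\frac{\delta_k}2(e_k+e_{k+1})=t_kz_k'+t_{k+1}z_{k+1}+\sigma_{k+1}e_{k+1}-\sigma_ke_k. \tag{7}$$

The first form in (7) and Step 3 give, respectively,

$$\begin{aligned}\omega_k\langle p_k,y_k-\beta^*\rangle&=\tfrac12\big(\|z_k'-\beta^*\|^2+\|e_k\|^2-\|z_{k+1}-\beta^*\|^2-\|e_{k+1}\|^2\big),\\2t_k\langle A^\top\alpha_k,\bar z_k-\beta^*\rangle&=\tfrac12\big(\|z_k-\beta^*\|^2-\|z_k'-\beta^*\|^2\big).\end{aligned}$$

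Therefore

$$\sum_{k=0}^N\omega_k\langle p_k,y_k-\beta^*\rangle+\sum_{k=1}^N2t_k\langle A^\top\alpha_k,\bar z_k-\beta^*\rangle\le\tfrac12R^2-\tfrac12\|z_{N+1}-\beta^*\|^2. \tag{8}$$

By (5), $C:=\sum\omega_k=\sum_{k=1}^N2t_k+\sqrt\nu=\sqrt\nu\,\Lambda$. Since $t_0=0$, $e_0=0$ and $\sigma_{N+1}=0$, the second form in (7) sums to

$$C\hat\beta=\sum_{k=1}^N2t_k\bar z_k+\sqrt\nu\,z_{N+1}.$$

*Combining the estimates.* This identity, (6) and the inequality $\langle\alpha,A\beta^*-b\rangle\le s(\beta^*)$ on $K$ imply

$$C\big(s(\hat\beta)-s(\beta^*)\big)\le\frac\nu2\|\hat\alpha\|_\Pi^2+\sum_{k=1}^N2t_k\langle A^\top\alpha_k,\bar z_k-\beta^*\rangle+\sqrt\nu\,\langle A^\top\hat\alpha,z_{N+1}-\beta^*\rangle.$$

By convexity, $C(h(\hat\beta)-h(\beta^*))\le\sum\omega_k\langle p_k,y_k-\beta^*\rangle$. Add the two bounds, and apply (8) and Young's inequality:

$$C\big(f(\hat\beta)-f(\beta^*)\big)\le\tfrac12R^2+\frac\nu2\big(\|\hat\alpha\|_\Pi^2+\|A^\top\hat\alpha\|^2\big)\le\tfrac12R^2+\nu M=R^2.$$

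Dividing by $C=\sqrt\nu\,\Lambda$ proves the bound. ∎

## Appendix C. Lower bounds in Theorem 1

In Appendices C, E and F, $n=N+1$, $A\beta=(\beta,0)$ for $\beta\in\mathbb R^{2N+2}$, and $h$ is the indicator of the ball of radius $R$. The dual set is $K=\operatorname{conv}\{a_1,\dots,a_n\}$, and $K_k=\operatorname{conv}\{a_1,\dots,a_k\}$.

**Lemma 1.** *If $\langle z-a_p,a_l-a_k\rangle\le0$ for all $p\le k<l$, then $\operatorname{proj}_Kz=\operatorname{proj}_{K_k}z$.*

*Proof.* Let $\alpha=\operatorname{proj}_{K_k}z$ and $l>k$. Averaging the hypothesis over $p$ gives $\langle z-\alpha,a_l-a_k\rangle\le0$. Adding $\langle z-\alpha,a_k-\alpha\rangle\le0$ gives $\langle z-\alpha,a_l-\alpha\rangle\le0$. The projection inequality thus holds at every vertex of $K$. ∎

*The adversary.* The instance is built while the method runs. When call $k$ is made, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to the first block of $\bar\alpha+Ax/\mu$ for each of the first $k$ calls. Answer using $K_k$. At the end, choose a unit vector $v_n$ orthogonal to all these vectors and to $\hat\beta$. The dimension $2N+2$ suffices. If Lemma 1 applies to each call, the answers are those of the final instance, and the deterministic method produces the same run on it.

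*The instance.* Take $b=0$ and a second dual block of dimension $2r$. When stage $i$ begins, choose a unit vector $v_i'$ in this block. Make it orthogonal to $v_1',\dots,v_{i-1}'$ and to the second blocks of the first $i$ centers. Stage $i$ uses numbers

$$0<w_{i,1}<\dots<w_{i,m_i+1}=:W_i,$$

specified below together with a number $c_n>0$. If call $k$ is the $j$th call of stage $i$, put

$$c_k=\sqrt{w_{i,j}(w_{i,j+1}-w_{i,j})},\qquad a_k=\Big(c_kv_k,\ \sum_{i'<i}W_{i'}v_{i'}'+w_{i,j}v_i'\Big).$$

The last vertex is $a_n=(c_nv_n,\sum_iW_iv_i')$. Since $c_k^2+w_{i,j}^2=w_{i,j}w_{i,j+1}\le W_i^2$, every vertex satisfies

$$\|a_k\|^2\le c_n^2+\sum_iW_i^2. \tag{9}$$

Let $z$ be the vector projected in call $k$, and let $p\le k<l$. The difference $a_l-a_k$ involves only $v_k$, $v_l$ and the $v_{i'}'$ with $i'\ge i$, so it is orthogonal to $z$. In the basis $(v_{i'}')$, the second-block coordinates of the vertices are nonnegative and nondecreasing in the vertex index. Hence $\langle a_p,a_l-a_k\rangle\ge0$ for $p<k$, while

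$$\langle a_k,a_l-a_k\rangle\ge-c_k^2+w_{i,j}(w_{i,j+1}-w_{i,j})=0.$$

So Lemma 1 applies.

Here $s(\beta)=\max_kc_k\langle v_k,\beta\rangle$, and $v_n\perp\hat\beta$ gives $f(\hat\beta)\ge0$. Put

$$E=R\Big(\sum_{k=1}^nc_k^{-2}\Big)^{-1/2}. \tag{10}$$

The point $-E\sum_kv_k/c_k$ has norm $R$ and value $-E$, so the error is at least $E$.

*Prescribed stage lengths.* Take $w_{i,j+1}=\chi_jw_{i,j}$, scaled so that $W_i^2=2M\ell_{m_i}/\Lambda$, and take $c_n^2=2M/\Lambda$. The right side of (9) is then $2M$. By (4),

$$c_k^{-2}=\frac{\theta_j}{w_{i,j}^2}=\frac{\ell_j^2}{w_{i,j+1}^2}-\frac{\ell_{j-1}^2}{w_{i,j}^2}.$$

Therefore $\sum_kc_k^{-2}=c_n^{-2}+\sum_i\ell_{m_i}^2/W_i^2=\Lambda^2/(2M)$. Together with (10) and Appendix B, this proves (i) and (ii).

*Adaptive stage lengths.* Take $w_{i,1}=c$, $w_{i,j+1}=w_{i,j}+c^2/w_{i,j}$ and $c_n=c$. These choices do not require the stage lengths in advance, and every $c_k$ equals $c$. We have $w_{i,2}^2=4c^2$ and

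$$w_{i,j+1}^2=w_{i,j}^2+2c^2+c^4/w_{i,j}^2.$$

Thus $w_{i,j}^2\ge2jc^2$ for $j\ge2$, and so $W_i^2\le c^2(2m_i+2+\frac12\ln m_i)$.

The logarithm is concave, and $x\mapsto2x+\frac x2\ln(N/x)$ increases on $[1,N]$. Hence the right side of (9) is at most $c^2\big(2N+1+2r+\frac r2\ln(N/r)\big)$. Choose $c$ to make this equal to $2M$. Then $E=cR/\sqrt{N+1}$, which proves (iii). ∎

## Appendix D. Upper bound in Theorem 2

We first show that, for every $\nu>0$ and every $\beta\in\operatorname{dom}h$,

$$C_N\big(f(\hat\beta)-f(\beta)\big)\le\tfrac12\|\beta\|^2+\nu M. \tag{11}$$

Let $\alpha_k$ be the dual answer at $x_k$. Put $x_{N+1}=\hat\beta$, let $\alpha_{N+1}$ attain the maximum in $s(\hat\beta)$, and set $G_{N+1}=\nabla g(\hat\beta)+A^\top\alpha_{N+1}$. Also put $B_0=0$, $B_{N+1}=C_N$ and

$$F=g+s,\qquad \Phi_k=g(x_k)+\langle\alpha_k,Ax_k-b\rangle,\qquad \Delta_k=G_{k+1}-G_k.$$

Convexity gives the first inequality below. The standard inequality for smooth convex functions and the projection inequality at $\alpha_k$ give the second:

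$$\begin{aligned}\Phi_k-F(\beta)&\le\langle G_k,x_k-\beta\rangle,\\ \Phi_{k+1}-\Phi_k&\le\langle G_{k+1},x_{k+1}-x_k\rangle-\frac{\|\nabla g(x_{k+1})-\nabla g(x_k)\|^2}{2L}+\mu_k\langle\alpha_k,\alpha_{k+1}-\alpha_k\rangle.\end{aligned}$$

Sum the first with weights $B_k-B_{k-1}$ for $k\le N+1$, and the second with weights $B_k$ for $k\le N$. Since $B_k\mu_k=\nu$, the terms in $\alpha$ total at most

$$\nu M-\frac\nu2\sum_{k=1}^N\|\alpha_{k+1}-\alpha_k\|^2.$$

By Cauchy–Schwarz, $\|A\|\le1$ and Step 1,

$$\frac{B_k}{2L}\|\nabla g(x_{k+1})-\nabla g(x_k)\|^2+\frac\nu2\|\alpha_{k+1}-\alpha_k\|^2\ge\frac{\|\Delta_k\|^2}{2(L/B_k+1/\nu)}=t_k^2\|\Delta_k\|^2.$$

With $X_k=B_k(x_k-\beta)$ and $X_0=0$, we obtain

$$C_N\big(F(\hat\beta)-F(\beta)\big)\le\nu M+\sum_{k=1}^{N+1}\langle G_k,X_k-X_{k-1}\rangle-\sum_{k=1}^Nt_k^2\|\Delta_k\|^2.$$

Now $X_k=\sum_{j<k}2t_j(y_j-\beta)+t_k(z_k-\beta)$, with the last term absent for $k=N+1$. Moreover, $p_k=(z_k-e_k-y_k)/t_k-G_k$ belongs to $\partial h(y_k)$. Adding the convexity bound for $h$ gives $C_N(f(\hat\beta)-f(\beta))\le\nu M+\sum_{k=1}^NU_k$, where

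$$U_k=2t_k\langle G_k+p_k,y_k-\beta\rangle+t_k\langle\Delta_k,2y_k-z_k-\beta\rangle-t_k^2\|\Delta_k\|^2.$$

Define $e_{N+1}=e_N+t_N\Delta_N$. Then

$$2t_k(G_k+p_k)=z_k-z_{k+1},\qquad t_k\Delta_k=e_{k+1}-e_k,\qquad y_k=\tfrac12(z_k+z_{k+1})-e_k.$$

Substitution shows that $U_k=V_k-V_{k+1}$, where

$$V_k=\tfrac12\|z_k-e_k-\beta\|^2+\tfrac12\|e_k\|^2.$$

Since $V_1=\frac12\|\beta\|^2$ and $V_{N+1}\ge0$, this proves (11).

It remains to bound $C_N$. The function $\phi_\nu(B)=\sqrt{(L/B+1/\nu)/2}$ is convex, and a change of variables gives

$$\int_0^C\phi_\nu(B)\,dB=\sqrt{C/2}\;J(\nu/C). \tag{12}$$

The midpoint of $[C_{k-1},C_k]$ is $B_k$, so the integral of $\phi_\nu$ over this interval is at least $2t_k\phi_\nu(B_k)=1$. Thus $\int_0^{C_N}\phi_\nu\ge N$. For $C=2N^2/J(\mu)^2$ and $\nu=\mu C$, the integral (12) equals $N$. Hence $C_N\ge C$, and (11) bounds the error by $R^2/(2C)+\mu M=\mathcal E(N)$. ∎

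## Appendix E. Lower bound in Theorem 2

*Parameters.* Put $T=N+7+2\ln(N+1)$ and $\rho=R/\sqrt T$. For $c>0$, let $\zeta=c/(L\rho)$ and let $u$ solve

$$u'=\zeta(1-u^2)^2,\qquad u(0)=0.$$

The function $u$ is increasing, concave and less than $1$. Set $I(\tau)=c^2\int_0^\tau u^2$. As $c$ increases, $I(T)$ increases continuously from $0$ to $\infty$. Choose $c$ so that $I(T)=M$.

Define

$$\tau_1=3,\qquad \tau_{k+1}=\tau_k+1+2/k. \tag{13}$$

Then $\tau_k\ge k+2$ and $\tau_{n+1}+1\le T$. Put

$$c_k=c\,u(\tau_k),\qquad \Gamma_k=\frac c{u(\tau_k)},\qquad \lambda_k=\rho(\Gamma_k-\Gamma_{k+1}),\qquad w_k=\sqrt{2I(\tau_{k+1})}.$$

The increments $c_{k+1}-c_k$ are positive and nonincreasing, because $u$ is increasing and concave and the gaps in (13) decrease. We claim that

$$L\lambda_k\ge(\Gamma_k-c_k)^2,\qquad w_k(w_{k+1}-w_k)\ge c_{k+1}^2. \tag{14}$$

For the first inequality, let $\psi=u/(1-u^2)$. Then $\psi'=\zeta(1+u^2)\in[\zeta,2\zeta]$, so $\psi(\tau+t)\le(1+2t/\tau)\psi(\tau)$. Also $-L\rho(c/u)'=(c/\psi)^2$ and $c/\psi(\tau_k)=\Gamma_k-c_k$. Therefore

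$$\frac{L\lambda_k}{(\Gamma_k-c_k)^2}\ge\int_0^{1+2/k}\frac{dt}{(1+2t/\tau_k)^2}=\Big(\frac k{k+2}+\frac2{\tau_k}\Big)^{-1}\ge1.$$

For the second, concavity of $u$ gives $w_k^2\ge\frac23\tau_{k+1}c_{k+1}^2$. Hence

$$\Big(w_k+\frac{c_{k+1}^2}{w_k}\Big)^2\le w_k^2+c_{k+1}^2\Big(2+\frac3{2\tau_{k+1}}\Big)\le w_k^2+2c_{k+1}^2(\tau_{k+2}-\tau_{k+1})\le w_{k+1}^2.$$

*The instance.* Use the adversary of Appendix C, with center $0$ and $b=0$. For $k\le n$, put

$$d_k=\sum_{i=2}^kc_i(v_i-v_{i-1}),\qquad a_k=(d_k,w_k),\qquad q_k=\Gamma_kv_k-d_k.$$

Then $s(\beta)=\max_k\langle d_k,\beta\rangle$. With $\pi$ ranging over the probability vectors in $\mathbb R^n$, define

$$g(\beta)=\max_\pi\sum_{k=1}^n\Big[\pi_k\big(\langle q_k,\beta\rangle+\rho\Gamma_k\big)-\frac{\lambda_k}2\pi_k^2\Big].$$

*Radius of $K$.* We have $d_1=0$. For $k\ge2$, the vector $d_k$ has one positive coordinate, equal to $c_k$, and its negative coordinates sum to $-c_k$. Thus $\|d_k\|^2\le2c_k^2$, and

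$$\tfrac12\|a_k\|^2\le c_n^2+I(\tau_{n+1})\le I(T)=M.$$

*Smoothness of $g$.* The maximizer $\pi$ is unique, and $\nabla g(\beta)=\sum\pi_kq_k$. Let $\vartheta$ be the difference of the maximizers at $\beta$ and $\beta'$. Their optimality conditions give

$$\sum_k\lambda_k\vartheta_k^2\le\Big\langle\sum_k\vartheta_kq_k,\ \beta-\beta'\Big\rangle.$$

To show that $\nabla g$ is $L$-Lipschitz, it therefore suffices to prove $\|\sum\vartheta_kq_k\|^2\le L\sum\lambda_k\vartheta_k^2$.

Put $P_i=\sum_{k\ge i}\vartheta_k$, so that $P_1=P_{n+1}=0$. Put $X_i=\Gamma_i-c_i$ and $Y_i=\Gamma_i-c_{i+1}$, so that $0<X_{i+1}\le Y_i\le X_i$. The $v_i$-coordinate of $\sum\vartheta_kq_k$ is $X_iP_i-Y_iP_{i+1}$, and

$$(X_iP_i-Y_iP_{i+1})^2=X_iY_i\vartheta_i^2+(c_{i+1}-c_i)\big(X_iP_i^2-Y_iP_{i+1}^2\big).$$

When the last terms are summed, $P_i^2$ has coefficient $(c_{i+1}-c_i)X_i-(c_i-c_{i-1})Y_{i-1}\le0$ for $2\le i\le n$. By (14),

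$$\Big\|\sum_k\vartheta_kq_k\Big\|^2\le\sum_iX_i^2\vartheta_i^2\le L\sum_i\lambda_i\vartheta_i^2.$$

*Consistency of the answers.* The $k$th query $x$ is orthogonal to $v_k,\dots,v_n$. It is therefore orthogonal to $d_l-d_k$ and $q_l-q_k$ for $l>k$.

For $p\le j<n$, the product $\langle d_p,d_{j+1}-d_j\rangle$ equals $-c_jc_{j+1}$ if $p=j\ge2$, and is zero otherwise. By (14), $\langle a_p,a_{j+1}-a_j\rangle\ge0$. Summing over $k\le j<l$ verifies the hypothesis of Lemma 1.

For $g$, maximize over the face $\pi_{k+1}=\dots=\pi_n=0$. At that maximizer, the partial derivative in $\pi_l$, for $l>k$, is

$$\langle q_k,x\rangle+\rho\Gamma_l\le\langle q_k,x\rangle+\rho\Gamma_k-\lambda_k\pi_k.$$

The right side is the partial derivative in $\pi_k$, so the maximizer on the face is global. The whole answer (3) thus depends only on $v_1,\dots,v_k$, and the adversary can give it at call $k$.

*The error.* The point $\beta^\circ=-\rho\sum_{k\le n}v_k$ has norm at most $R$. It satisfies $\langle d_k,\beta^\circ\rangle=0$ and $\langle q_k,\beta^\circ\rangle=-\rho\Gamma_k$, so $f(\beta^\circ)\le0$. Using the last piece of both $g$ and $s$, and $v_n\perp\hat\beta$,

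$$f(\hat\beta)\ge\rho\Gamma_n-\lambda_n/2\ge\rho\Gamma_{n+1}\ge\rho c/u(T).$$

To evaluate this, put $\nu=\rho^2/(2c^2)$ and $B(\tau)=L\nu u(\tau)^2/(1-u(\tau)^2)$. Then $B'=\rho u/c=1/\phi_\nu(B)$, so $\int_0^{B(T)}\phi_\nu=T$. With $\mu=\nu/B(T)$, identity (12) gives $B(T)=2T^2/J(\mu)^2$. Integrating $\psi'$ gives $\psi(T)=\zeta(T+M/c^2)$. Hence

$$B(T)\,\frac{\rho c}{u(T)}=L\nu\rho c\,\psi(T)=\tfrac12R^2+\nu M.$$

The error is therefore at least $R^2J(\mu)^2/(4T^2)+\mu M\ge\mathcal E(T)$. ∎

## Appendix F. Proof of Theorem 3

*Upper bound.* Apply Algorithm 2 to the smooth loss $s_\mu$, with $L=1/\mu$ and no structured penalty. The terms in $\nu$ and $1/\nu$ are then deleted from the algorithm and from the proof of (11). This gives $t_k=\mu k/2$ and $C_N=\mu N(N+1)/2$. Since $s_\mu\le s\le s_\mu+\mu M$, the error is at most $R^2/(\mu N^2)+\mu M$. Take $\mu=R/(N\sqrt M)$.

*Lower bound.* Let $\mu$ be the method's parameter. With $\tau_k$ as in (13), put

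$$D=\sqrt{2M},\quad \bar\mu=\max\Big\{\mu,\frac R{DN}\Big\},\quad \rho=\frac R{\sqrt n},\quad w=\frac D2\sqrt{\frac Nn},\quad T_k=\tau_k+2\sqrt N,\quad c_k=\frac\rho{\bar\mu T_k}.$$

Since $T_{k+1}-T_k\ge T_k/(T_k-1)$, we have

$$\rho(c_k-c_{k+1})\ge\bar\mu c_k^2\ge\mu c_k^2. \tag{15}$$

Let $E=\min\{\rho c_n+\mu w^2,\ RD/n\}$. Use the adversary of Appendix C with

$$a_k=(c_kv_k,\,w)\ \ (k\le N),\qquad a_n=\big((E/\rho)v_n,\,2w\big),\qquad b=A\beta^\circ,\qquad \beta^\circ=-\rho\sum_{k\le n}v_k.$$

All vertices have norm at most $D$, because $c_k\le D/2$, $w\le D/2$ and $E/\rho\le D/\sqrt n$.

In call $k$, the projected vector is $z=A(x-\beta^\circ)/\mu$, with $x\perp v_k,\dots,v_n$. For $p\le k<l$, the bound $E-\mu w^2\le\rho c_n$ and (15) give

$$\mu\langle z-a_p,a_l-a_k\rangle\le\rho(c_l-c_k)+\mu c_k^2\le0.$$

So Lemma 1 applies. The answer depends on $z$ only through $\langle z,a_p\rangle=c_p(\langle v_p,x\rangle+\rho)/\mu$ for $p\le k$. The adversary can therefore compute it before choosing the later vectors.

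Finally, $f(\beta^\circ)=0$ and $f(\hat\beta)\ge E$. We have $T_n=(1+o(1))N$. If $\bar\mu=\mu$, then

$$\rho c_n+\mu w^2\ge\frac{2\rho w}{\sqrt{T_n}}=(1-o(1))\frac{RD}N.$$

Otherwise $\rho c_n=\rho^2DN/(RT_n)=(1-o(1))RD/N$. In both cases $E\ge(1-o(1))\sqrt{2M}R/N$, uniformly in $\mu$. ∎
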